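\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\last}{\operatorname{end}}

\begin{document}
\begin{frontmatter}
\title{Bottom-Left Stabilization Is Easy for Rectangles\\ and PLS-Complete for Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Every feasible orthogonal packing can be replaced by a bottom-left stable one, in which no item can move towards the origin along an axis. This paper asks how hard it is to find the replacement when a feasible packing is given. For $n$ rectangles, $n(n+1)$ slides suffice and can be found in polynomial time. In every fixed dimension $d\ge3$, with integer sizes written in binary, finding any stable packing of the same boxes in the same container is PLS-complete, with or without right-angle rotations. In these dimensions, finding a stable packing that can be reached by sliding one box at a time is PSPACE-hard, and some packings of $n$ boxes need $2^{n^{\varepsilon}}$ slides for a constant $\varepsilon>0$.
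\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the following Bottom-Left Stabilization (BLS) problem. The input is a set of $n$ boxes in dimension $d$, a rectangular container, and a feasible packing of the boxes. The task is to present a packing of the same boxes in the same container in which no box can move in a negative coordinate direction. Two conventions apply: (1) Sizes and coordinates are integers written in binary, unless stated otherwise. (2) The answer need not resemble the given packing.

That an answer exists is a basic principle of cutting and packing. It underlies the normal patterns of Herz \cite{herz} and of Christofides and Whitlock \cite{cw}, and the corner points of Martello, Pisinger and Vigo \cite{mpv}. In floorplanning, stable placements are obtained by repeating horizontal and vertical compactions \cite{otree}. Huang, Ye and Chen \cite{hyc} proved the principle for real sizes by minimizing the sum of all coordinates over a compact set. They combined it with an escaping lemma to obtain their bottom-left placement theorem. In a sequel \cite{hyc2} they observed that the principle remains true in three dimensions, although the escaping lemma does not.

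The minimization argument gives no efficient way to find the stable packing. Two nearby tasks are easy in every dimension. First, a longest-path computation turns any packing into one whose coordinates are sums of side lengths (see \cite{fs}). Such a packing need not be stable, because a box may be level with a face that it does not touch. Second, moving boxes by unit steps reaches a stable packing in pseudo-polynomial time. The second observation puts BLS in the class PLS of polynomial local search problems \cite{jpy}. We have found no earlier work that determines its complexity. The closest hardness results are those of Hopcroft, Schwartz and Sharir \cite{hss} and of Hearn and Demaine \cite{hd}, who showed that sliding rectangles to a prescribed target is PSPACE-hard. In BLS there is no target, and an answer always exists.

This paper proves the following stabilization theorem: \textit{BLS is solvable in polynomial time in the plane, and it is PLS-complete in every fixed dimension $d\ge3$.} Thus the principle has no efficient version for boxes unless every problem in PLS can be solved in polynomial time. We also prove, unconditionally, that pushing boxes into the corner may take $2^{n^\varepsilon}$ slides, however the slides are chosen.

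The planar half is a short consequence of a known ordering property of rectangles \cite{gy,mpv}, and we include it for contrast. The contribution is the three-dimensional half. Its main difficulty is that boxes can push but cannot pull. A box restrains only boxes that come after it along an axis, whereas a long computation needs feedback. Lemma~\ref{lem:stair} produces feedback over a range of length $2^k$ from $O(k)$ pushing constraints. We borrow three ideas from elsewhere: the two-wire encoding of circuits \cite{gold}, the use of two alternating copies of a circuit in PLS reductions \cite{sy}, and Dehn's area argument with independent lengths \cite{dehn}.

Section 2 fixes the notation. Section 3 proves the theorems, and Section 4 states two open problems.

\section{Notations and definitions}
The container has a corner at the origin and lies in the positive orthant. For $p\ge1$ we write $\fl{z}_p=p\fl{z/p}$.

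\begin{mydef}[Feasible and Stable Packing]
A packing is \textit{feasible} if the boxes are axis-parallel, lie in the container and have disjoint interiors. It is \textit{stable} if, in addition, no box can move a small positive distance in a negative coordinate direction. Equivalently, in each direction, the lower face of each box lies on the wall or shares a piece of positive area with the upper face of another box.
\end{mydef}

\begin{mydef}[Slide]
A \textit{slide} moves one box continuously, parallel to an axis, through feasible packings. It may go in either direction and stop anywhere.
\end{mydef}

\begin{mydef}[Local Search Instance]
A \textit{local search instance} consists of a word $s_0\in\{0,1\}^m$ and Boolean circuits for maps $S:\{0,1\}^m\to\{0,1\}^m$ and $V:\{0,1\}^m\to\{0,\dots,2^m-1\}$, such that for every $s$ either $S(s)=s$ or $V(S(s))>V(s)$. The fixed point reached from $s$ by iterating $S$ is denoted by $\last(s)$.
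\end{mydef}

Finding a word with $V(S(s))\le V(s)$ for arbitrary circuits $S,V$ is PLS-complete \cite{jpy,dp}. Redefining $S(s)=s$ on such words shows that finding a fixed point of a local search instance is PLS-complete.

Our reduction passes through two kinds of constraint sets. In both, the variables are real, each variable has type X or type Y, and all constants are integers in binary. An integer \textit{starting solution} is supplied. A variable that forms the left side of an inequality ``$\le$'' is its \textit{head}. A \textit{disjunction} consists of two inequalities, with heads of types X and Y, at least one of which must hold. No variable may be a head in two disjunctions.

\begin{mydef}[Program]
A \textit{term} is built from the numbers $\fl v$, for variables $v$, by $\min$, $\max$ and maps $z\mapsto\fl{z-a}_p+b$. Subterms may be shared. A \textit{program} consists of inequalities $u\le\Phi$ with $\Phi$ a term, disjunctions of two such inequalities, and constant bounds on variables. Every variable has a constant upper bound.
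\end{mydef}

\begin{mydef}[System]
In a \textit{system}, the variables of each type are linearly ordered. An inequality $u\le v+c$ is \textit{forward} if its \textit{tail} $v$ has the type of $u$ and comes before $u$. There are three kinds of constraints:
\begin{enumerate}[(1)]
\item a \textit{link} is a forward inequality, or a bound $u\le c$ or $0\le v+c$;
\item a \textit{gate} is a disjunction of two forward inequalities;
\item a \textit{stair} is an inequality $u\le\fl{v-a}_p+b$, with $u,v$ of opposite types.
\end{enumerate}
Every variable must be the head of a link. Following links from head to tail therefore bounds every variable by the sum of the absolute values of the link constants.
\end{mydef}

\begin{mydef}[Jammed Solution]
In a solution, an inequality \textit{blocks} its head if it is tight and either is a constraint by itself or belongs to a disjunction whose other inequality is false. A solution is \textit{jammed} if every variable is blocked.
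\end{mydef}

\begin{mydef}[Implementation]
A constraint set $\Sigma'$ \textit{implements} $\Sigma$ if it contains the variables of $\Sigma$, and restriction to these variables sends solutions to solutions, jammed solutions to jammed solutions, and the starting solution to the starting solution.
\end{mydef}

\section{Bottom-left stabilization theorem}
Six lemmas precede the theorems. Lemma~\ref{lem:quad} handles the plane. Lemmas~\ref{lem:prog}--\ref{lem:stair} turn a local search instance into a system of links and gates. Lemmas~\ref{lem:rigid} and~\ref{lem:real} turn that system into a packing.

\begin{mylem}\label{lem:quad}
Among finitely many rectangles $[x_r,x_r+w_r]\times[y_r,y_r+h_r]$ with disjoint interiors, there is one whose open quadrant $Q_r=\{x<x_r+w_r,\ y<y_r+h_r\}$ meets no other.
\end{mylem}
\begin{myprf}
Say that $s$ is under $r$ if their open $x$-ranges meet and $y_s<y_r$. Among the rectangles with nothing under them, choose $r$ with least $x_r$. Suppose that another rectangle meets $Q_r$, and choose such an $s$ with least $y_s$. It is neither under nor over $r$, so $x_s+w_s\le x_r$. By the choice of $r$, some $s'$ is under $s$. Then $x_{s'}<x_r$ and $y_{s'}<y_s$. So $s'\ne r$ meets $Q_r$, contrary to the choice of $s$. $\square$
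\end{myprf}

\begin{mylem}\label{lem:prog}
From a local search instance one can construct in polynomial time a program, each solution of which has an efficiently computable time $T$ and word $s$, such that:
\begin{enumerate}[(a)]
\item the starting solution has $T=0$ and $s=s_0$;
\item if two solutions differ in only one variable, then their times differ by at most $1$ and their words have the same value of $\last$;
\item in a jammed solution, $S(s)=s$ and $T=V(s)$.
\end{enumerate}
\end{mylem}
\begin{myprf}
There is a variable $t$ of type X with $0\le t\le2^m$, and $T=\fl t$. There are two \textit{registers} $e=0,1$. Register $e$ has variables $A^e_{i,\beta}\le2^m+2$ for $1\le i\le m$ and $\beta\in\{0,1\}$, of type X if $\beta=0$ and of type Y if $\beta=1$.

For an integer $z$, let $J_e(z)=\fl{z+1-e}_2+e$ be the least integer $\ge z$ of parity $e$. Put $j_e=J_e(T)$. The register with $j_e=T$ is \textit{old}, and the one with $j_e=T+1$ is \textit{new}. Register $e$ \textit{holds} a word $s$ if $A^e_{i,s_i}\ge j_e$ for all $i$. We impose
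\begin{equation}\label{p1}
A^e_{i,0}\le j_e-1\quad\text{or}\quad A^e_{i,1}\le j_e-1,
\end{equation}
so that a register holds at most one word.

By De Morgan's laws, any Boolean circuit can be rewritten as an AND/OR circuit whose inputs are the original inputs and their negations. Replace AND by $\min$ and OR by $\max$. The resulting term is $\ge j$ exactly when the circuit accepts the truth values of the statements ``input $\ge j$''. This gives terms $S^e_{i,\beta}$ in the variables of register $e$ such that, whenever the register holds $s$,
\[
S^e_{i,\beta}\ge j_e\iff S(s)_i=\beta .
\]
The binary digits of $j_e$ can also serve as inputs. Indeed, digit $k$ of $j_e$, for $0\le k\le m$, equals $\beta$ exactly when the term
\[
\fl{j_e-\beta2^k}_{2^{k+1}}+(\beta+1)2^k-1
\]
is $\ge j_e$. Convert a circuit for ``$V(s)\ge j_e$'' in this way, and take its minimum with $\min_i\max(\fl{A^e_{i,0}},\fl{A^e_{i,1}})$. We obtain a term $Q^e$ such that, under \eqref{p1},
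\[
Q^e\ge j_e\iff\text{register $e$ holds a word $s$ with }V(s)\ge j_e .
\]
The remaining constraints are
\begin{align}
A^e_{i,\beta}&\le\min\bigl(j_e,\ S^{1-e}_{i,\beta}+1\bigr),\label{p2}\\
t&\le J_{1-e}(Q^e).\label{p3}
\end{align}

Consider any solution. For the old register, the right side of \eqref{p3} is at least $T$ and has the parity of $T+1$. So this constraint is not tight, and $Q^e\ge T$. Hence the old register holds a word $s$ with $V(s)\ge T$, which we call the word of the solution. For the new register $e$, the right side of \eqref{p2} equals $T+1$ if $\beta=S(s)_i$, and is at most $T$ otherwise.

(a) Start with $t=0$, with $A^0_{i,\beta}=0$ when $\beta=(s_0)_i$, and with all other variables equal to $-1$. All circuit inputs are then $\ge-1$, and $Q^0\ge0$. So \eqref{p1}--\eqref{p3} hold.

(b) Changing the word held by a register takes two variables, so changing one register variable changes neither $T$ nor $s$. Suppose that only $t$ changes. The largest register variable always lies in $[T,T+1]$, so $T$ changes by at most $1$. If the times are $T$ and $T+1$, the word of the later solution is held by the new register of the earlier one. It is therefore the image under $S$ of the earlier word.

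(c) Let $e$ be the new register of a jammed solution, and let $\beta=S(s)_i$. Since $A^e_{i,1-\beta}\le T=j_e-1$, the disjunction \eqref{p1} does not block $A^e_{i,\beta}$. So \eqref{p2} does, and the new register holds $S(s)$. Next, $T\le V(s)<2^m$, so $t$ can be blocked only by \eqref{p3} for the new register. Then $t=T$ and $Q^e\le T<j_e$. Thus $V(S(s))\le T\le V(s)$, which gives $S(s)=s$ and $T=V(s)$. $\square$
\end{myprf}

\begin{mylem}\label{lem:sys}
Every program is implemented by a system that can be constructed in polynomial time.
\end{mylem}
\begin{myprf}
Keep the bounds of the program. Terms are nondecreasing in the variables, so we can compute a number $U$ that exceeds all their values within these bounds. Every new variable $z$ gets the link $z\le U$, which will never be tight. New variables are ordered by creation and precede the old ones.

Say that $z$ \textit{represents} a term $\Phi$ if $z\le\Phi$ in every solution, with equality in the starting solution and in every jammed solution. We represent all subterms in turn.

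A new variable with the stair $z\le\fl v$ represents $\fl v$. If $z_1$ represents $\Phi$, a new variable with the stair $z\le\fl{z_1-a}_p+b$ represents $\fl{\Phi-a}_p+b$. Taking $p=1$ and $a=b=0$ shows that a represented term can be represented in either type. The links $z\le z_1$ and $z\le z_2$ represent a minimum.

For a maximum, let $z_1,z_2$ have types X, Y. Add $z,z'$ of types X, Y, with
\[
z'\le\fl z,\qquad z\le\fl{z'}+1,\qquad (z\le z_1\ \text{ or }\ z'\le z_2-1).
\]
These imply $z\le\max(z_1,z_2)$. Start with $z=\max(z_1,z_2)$ and $z'=z-1$. In a jammed solution $z_1,z_2$ are integers. The two stairs cannot both be tight, so the gate blocks $z$ or $z'$. If it blocks $z$, then $z_1=z\ge z'>z_2-1$, so $z$ is the maximum. If it blocks $z'$, then $z'=z_2-1$ and $z>z_1$. Now $z$ must be blocked by its stair, so $z=z_2$ is again the maximum.

Finally, replace each inequality $u\le\Phi$ of the program by $u\le z$, where $z$ represents $\Phi$ and has the type of $u$. $\square$
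\end{myprf}

\begin{mylem}[Feedback Lemma]\label{lem:stair}
Every system is implemented by a system without stairs that can be constructed in polynomial time.
\end{mylem}
\begin{myprf}
We remove one stair $u\le\fl{v-a}_p+b$ at a time, and call it the stair of \textit{level} $0$. The idea is to enforce it against a moving scale. The scale is kept in shape by four stairs of four times the period, which are enforced against a coarser scale, and so on.

Adding the same multiple of $p$ to $a$ and $b$ does not change the stair. So assume that $0\le v-a<p$ in the starting solution. Put $h_k=4^{k-1}p$. Let $K\ge1$ be least such that the links of the original system bound $u-b$ strictly below $h_K$.

\textit{Construction.} For $1\le k\le K$, add variables $F^k_i,R^k_i$ for $i=0,1,2,3$. Subscripts are read modulo $4$. The type is X for even $i$ and Y for odd $i$. Add the links $R^k_i\le F^k_i$. The stairs of level $k$ are
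\begin{equation}\label{walk}
F^k_i\le\fl{R^k_{i-1}-(i-1)h_k}_{4h_k}+ih_k\qquad(i=0,1,2,3).
\end{equation}
They are not put into the system, but will follow from it. At level $K$, use bounds to fix $F^K_i=R^K_i=ih_K$, except that $F^K_0=4h_K$. These values satisfy \eqref{walk}.

Let $1\le k\le K$, and write $h=h_k$, $F_i=F_i^k$, $R_i=R_i^k$. Each stair of level $k-1$ has the form $f\le\fl{r-a}_h+b$, with its own $a$ and $b$. For each such stair, each of the two $i$ for which $F_i$ has the type of $f$, and each $\lambda\in\{1,2\}$, add a variable $g$ of the type of $f$ and a variable $w$ of the type of $r$. Impose
\begin{gather}
f\le g,\qquad g\le F_i+b,\qquad g\le F_{i+2}+b,\label{front}\\
R_{i+1}\le w,\qquad w\le F_{i+1},\qquad R_{i+1}\le r-a+3h,\label{rear}\\
g\le F_i+b-\lambda h\quad\text{or}\quad w\le r-a+\lambda h.\label{gate}
\end{gather}
Write $g^k,w^k$ for the variables added at this step. All the inequalities \eqref{front}--\eqref{gate} are forward in the order
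\[
F^K,g^K,\dots,F^1,g^1,\ \text{old variables},\ w^1,R^1,\dots,w^K,R^K.
\]
Each gate has its own two heads, and each new variable is the head of a link. We have added $O(K)$ variables and constraints.

Start with $F^k_i=R^k_i=ih_k$ for $k<K$, and with $g=f$ and $w=R_{i+1}$. Every stair below level $K$ then has $f-b\le0\le r-a$, so \eqref{front} and \eqref{rear} hold. The first inequality of \eqref{gate} holds if $\lambda\le i$, and the second holds otherwise.

From now on, when discussing level $k$, we measure in units of $h_k$.

\textit{Every solution satisfies all the stairs.} Suppose that those of level $k$ hold. Let $\rho_i$ be the largest integer $\le R_i$ that is congruent to $i$ modulo $4$. Then
\[
\rho_{i+1}\le R_{i+1}\le F_{i+1}\le\rho_i+1 .
\]
The four numbers $\rho_i+1-\rho_{i+1}$ are nonnegative multiples of $4$ with sum $4$, so three of them vanish. Hence there is an integer $j$ with
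\begin{equation}\label{shape}
R_i=F_i=i\quad(i=j,j+1,j+2),\qquad j-1\le R_{j+3}\le F_{j+3}\le j+3 .
\end{equation}
Given a stair of level $k-1$, choose $i\in\{j,j+1\}$ so that $F_i$ has the type of $f$. Then \eqref{front}--\eqref{gate} give $f-b\le i$, $r-a\ge i-2$, and
\[
f-b\le i-\lambda\quad\text{or}\quad r-a\ge i+1-\lambda\qquad(\lambda=1,2).
\]
Whether $\fl{r-a}$ is $i-2$, $i-1$ or at least $i$, it follows that $f-b\le\fl{r-a}$. Descending induction proves the claim.

\textit{Jammed solutions.} Fix one, and put $\varphi_k=\min_iF^k_i$. We prove three facts.

(i) \textit{If the head $f$ of a stair of level $k-1$ is blocked by a link $f\le g$ from \eqref{front}, then the stair is tight or $f-b\ge\varphi_k$.} The variable $g$ is blocked too. If it is blocked by a link, then $f-b\ge\varphi_k$. If it is blocked by \eqref{gate}, then $f-b=F_i-\lambda$ and
\[
r-a<w-\lambda\le F_{i+1}-\lambda\le\rho_i+1-\lambda .
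\]
So $\fl{r-a}\le\rho_i-\lambda\le f-b$, and the stair is tight.

(ii) \textit{$F^k_i\equiv ih_k\pmod{4h_k}$ for all $k$ and $i$.} This holds for $k=K$. For $k<K$, the variable $F_i^k$ is a head only in links $f\le g$. So, as in (i), $F^k_i-ih_k$ differs from some $F^{k+1}_{i'}$ by a multiple of $h_{k+1}=4h_k$. Descending induction applies.

(iii) \textit{Let $k<K$. If all stairs of level $k-1$ have $f-b\ge\varphi_k$, then all stairs of level $k$ have $f-b\ge\varphi_{k+1}$, and $\varphi_k\ge\varphi_{k+1}$.}

We first show that $R_i=F_i$ for all $i$. Otherwise \eqref{shape} and (ii) give $R_{j+3}<F_{j+3}=j+3$ and $\varphi_k=j$. No link $R_{j+3}\le r-a+3$ is tight, because $r-a\ge f-b\ge j$. So $R_{j+3}=w$ for some $w$ added with $i\equiv j+2$. Since $w<F_{j+3}$, this $w$ is blocked by its gate. The first inequality of that gate is then false, so $g-b>F_{j+2}-\lambda\ge j$. This contradicts the link $g\le F_j+b$ in \eqref{front}.

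Now put $n_i=F_i-i$ for $i=0,1,2,3$. These are the values of $f-b$ for the stairs of level $k$. By (ii), if the stair with head $F_i$ is tight, then $F_i=F_{i-1}+1$, and hence $n_i\ge n_{i-1}$. The four stairs cannot all be tight. By (i), one that is not tight has $n_i\ge\varphi_{k+1}$. Going around the cycle gives $n_i\ge\varphi_{k+1}$ for all $i$, which proves (iii).

Suppose now that $u$ is blocked by a new link, but the stair of level $0$ is not tight. By (i) and (iii),
\[
u-b\ge\varphi_1\ge\dots\ge\varphi_K=h_K,
\]
contrary to the choice of $K$. So $u$ is blocked in the old system as well. No other old variable is the head of a new constraint. $\square$
\end{myprf}

Since BLS allows the boxes to be repacked at will, we need a way to hold them in place using only their sizes. In a grid, a \textit{slab} is a layer of cells between consecutive parallel grid planes, and a \textit{row} is a full line of cells parallel to an axis. A cell of a box is \textit{exposed}, relative to a family of boxes, if the three rows through it contain no cell of another box of the family. A \textit{reflection} of the container reverses any subset of the coordinates.

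\begin{mylem}[Rigidity Lemma]\label{lem:rigid}
Let $\mathcal A$ be a nonempty family of boxes in the \emph{core} $[0,\Gamma]^3$, with integer corners and disjoint interiors, each containing an exposed unit cell. In time polynomial in $\Gamma$ and $|\mathcal A|$, one can refine the unit grid of $[-2,\Gamma+2]^3$ to a grid with $P$ slabs per axis, and extend $\mathcal A$ to a tiling $\mathcal T$ of this cube by grid boxes, so that the following holds.

Put $N=P^3+1$ and $q=P+1$. Stretch the $i$th slab to thickness $N^i$, $N^{qi}$ and $N^{q^2i}$ along the three axes, respectively. Then every tiling of the stretched container by translates of the stretched boxes is a reflection of one in which each box of $\mathcal A$ is in its original place.
\end{mylem}
\begin{myprf}
Divide every unit interval into $18|\mathcal A|$ slabs. For each $B\in\mathcal A$, add the following boxes for the $x$-axis.
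\begin{itemize}
\item A \textit{left marker} lies in the first $x$-slab and in a chosen $z$-slab meeting $B$, with $y$-range $[-1,\Gamma+1]$. Choose a $y$-slab in $[-1,0]$. It determines an $x$-row through the marker. Fill the rest of this row with one rod.
\item A \textit{right marker} lies in the last $x$-slab and in a chosen $y$-slab meeting $B$, with $z$-range $[-1,\Gamma+1]$. Choose a $z$-slab in $[-1,0]$, and fill the rest of the resulting $x$-row with one rod.
\item Choose a $y$-slab and a $z$-slab through the exposed cell of $B$. Fill the resulting $x$-row with two rods, one on each side of $B$.
\end{itemize}
Do the same for the other axes. There are $18|\mathcal A|$ choices in all, so all chosen slabs can be made distinct. The new boxes avoid $\mathcal A$. They also avoid one another: two of them lie in different parallel chosen slabs, or one is a marker on a wall that the other does not reach, or they were constructed as disjoint parts of one row. Let every remaining cell be a box. This defines $\mathcal T$, which has fewer than $N$ boxes.

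After stretching, take any tiling by translates, and cut it by a plane $x=\text{const}$ that contains no face. The cross-sections of the boxes that are cut have total area $\sum_{j,k}N^{qj+q^2k}$. The cross-section of one box is the sum of these powers over the $x$-rows $(j,k)$ that it meets in $\mathcal T$. The powers are distinct. By uniqueness of expansions in base $N$, every row is counted exactly once. Consequently, \textit{the boxes that meet a given $x$-row in $\mathcal T$ have new $x$-ranges that partition the width of the container.}

The new distance of a box $B$ from the left wall is therefore $\sum_{i\in I(B)}N^i$, where $I(B)$ consists of the original slabs of the boxes that now precede $B$ among those of one of its rows. Again by uniqueness in base $N$, the set $I(B)$ does not depend on the row.

Each marker fills a row together with one rod, so it touches the left or the right wall. Every left marker shares a row with every right marker, so they touch opposite walls. After reversing $x$ if necessary, all left markers touch the left wall and all right markers the right wall. A box $B\in\mathcal A$ shares a row with each of its two markers, so $1\in I(B)$ and $P\notin I(B)$. In the row formed by $B$ and its two rods, the rod containing slab $1$ thus precedes $B$, and the other follows it. So $B$ has its original $x$-range. The same argument applies independently to $y$ and $z$. $\square$
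\end{myprf}

\begin{mylem}\label{lem:real}
From a system without stairs one can construct in polynomial time a feasible integer packing $\mathcal P_0$ of three-dimensional boxes, none of which fits into the container in another axis-parallel orientation, such that:
\begin{enumerate}[(a)]
\item a jammed solution can be computed in polynomial time from any stable packing of these boxes;
\item every packing reachable from $\mathcal P_0$ by slides determines an efficiently computable solution. This is the starting solution for $\mathcal P_0$, it changes in at most one variable per slide, and it is jammed if the packing is stable.
\end{enumerate}
\end{mylem}
\begin{myprf}
For each inequality $u\le v+c$ in a gate, add a variable $\bar u$ immediately before $u$, with the link $\bar u\le v+c$ and starting value $v+c$. Replace the inequality by $u\le\bar u$. In a jammed solution $\bar u=v+c$, so the new system implements the old one. Every gate now reads ``$u\le\bar u$ or $u'\le\bar u'$'', and $\bar u,\bar u'$ are tails of no link.

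\textit{Step 1: the layout.} A \textit{site} is a gate with its four variables, or a variable that occurs in no gate. Let there be $\nu$ sites and $E$ links, and put
\[
M=6E+8,\qquad L=(\nu+1)M,\qquad G=L+2E+2 .
\]
Give each site a pair $(i,j)\in\{1,\dots,\nu\}^2$. The numbers $i$ are distinct and respect the order of the X variables. The numbers $j$ are distinct and respect the order of the Y variables. The site gets the \textit{pillar}
\[
[iM,iM+2]\times[jM,jM+2]\times[0,G],
\]
which carries its variable, or the heads $u,u'$ of its gate. A gate also gets the pillar $[iM-2,iM]\times[jM-2,jM]\times[0,G]$, which carries $\bar u,\bar u'$.

Number the links $\ell=1,\dots,E$. Suppose that link $\ell$ is $u\le v+c$ and has type X. Let the right face of the pillar of $v$ be at $x=\xi$, and the left face of the pillar of $u$ at $x=\xi'$. Let the centers of these pillars be at $y=\eta$ and $y=\eta'$. The link gets three boxes:
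\[
\begin{array}{ll}
\text{first bar:}&[\xi,\xi+3\ell]\times[\eta,G-\ell]\times[6\ell,6\ell+2],\\
\text{spacer:}&[\xi+3\ell,\xi'-3\ell]\times[L+\ell,L+\ell+1]\times[6\ell+1,6\ell+4],\\
\text{second bar:}&[\xi'-3\ell,\xi']\times[\eta',G-\ell]\times[6\ell+3,6\ell+5].
\end{array}
\]
For a bound $u\le c$, omit the first bar and begin the spacer at $x=0$. For a bound $0\le v+c$, omit the second bar and end the spacer at $x=G$. For links of type Y, exchange $x$ and $y$.

Different links have disjoint $z$-ranges. The only boxes that touch are the two pillars of a gate, and consecutive boxes in the sequence pillar, bar, spacer, bar, pillar of a link.

Every box has an exposed cell. For a pillar, take a cell with $z\in[0,1]$. Each bar or spacer has a unit $z$-interval used by no other bar or spacer, and we choose its cell at that height. Consider type X, the other type being symmetric. For a bar, take the cell farthest from its pillar in both $x$ and $y$. For a spacer, take a cell beginning at $x=(i+\frac12)M<L$ for an integer $i$.

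These cells lie outside the $x$-ranges and $y$-ranges of all pillars, so their $x$-rows and $y$-rows are free. Their $z$-rows are free for the following reasons.
\begin{itemize}
\item The cells lie in $\{x\le L,\ y\ge L\}$, which contains no cell of a link of type Y.
\item The spacers of type X occupy different unit $y$-intervals, all below the cells chosen in bars.
\item The bars of type X stay within $3E+2$ of a multiple of $M$ in $x$, so they miss the cells chosen in spacers.
\item Among the bars on one side of a site, those with larger $\ell$ end earlier in $y$, and those with smaller $\ell$ do not reach as far in $x$.
\end{itemize}

\textit{Step 2: four copies.} Take the layout and its mirror images under reversal of $x$, of $y$, and of both. Put them into the cubes $[kG,(k+1)G]^3$ for $k=0,1,2,3$. Prolong the spacers of bounds to the boundary of the core $[0,4G]^3$. Each box stays strictly within the range of its own cube in at least two coordinates. So different copies do not touch, and exposed cells remain exposed. Apply Lemma~\ref{lem:rigid} to this family $\mathcal A$. It gives a stretched tiling $\mathcal T$ with $n$ boxes.

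\textit{Step 3: the sizes.} Let
\[
C=1+4\sum_{\text{links}}|c|+\max|\text{starting value}|,\qquad\mu=2C,\qquad\Lambda=10n\mu .
\]
Scale $\mathcal T$ by $\Lambda$, and call the resulting sizes and positions \textit{nominal}. The container keeps its nominal size.

With respect to $x$, a box is \textit{active} if it is a pillar carrying an X variable, or a bar or spacer of a link of type X. It is \textit{outer} if its $x$-range lies in one of the two margins outside the core. Otherwise it is \textit{slack}. Shorten the $x$-side of every slack box by $2\mu$. Shorten the $x$-side of every active spacer by the constant $c$ of its link, which may be negative. Leave the other $x$-sides unchanged. Do the same with respect to $y$, and leave all $z$-sides unchanged.

By the thicknesses in Lemma~\ref{lem:rigid}, every $y$-side exceeds the width of the container, and every $z$-side exceeds both its $x$-side and its $y$-side. So no box can be rotated.

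The \textit{displacement} of a face is the distance by which it has moved from its nominal position in the negative direction. In a mirrored copy, the direction is mirrored too. Define $\mathcal P_0$ along the $x$-axis as follows. Displace each active pillar by the starting value of its X variable. Put the boxes of each link flush against one another and against the pillar of the tail, or against the boundary of the core if there is no tail. Leave outer boxes in place, and center slack boxes in their nominal ranges. Treat $y$ in the same way, and keep the nominal $z$-coordinates.

No face moves by more than $\mu$, so only boxes that touch nominally can overlap. Faces of active boxes move by at most $C$, while those of slack boxes retreat by $\mu$. This leaves the contacts along links, the contacts of spacers with outer boxes, and the two pillars of each gate. None of these overlaps, because the starting solution satisfies the links and gates. So $\mathcal P_0$ is feasible.

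\textit{Step 4: every packing gives a solution.} Take any feasible packing. For each pair of boxes, choose an axis along which they are separated. Restore the nominal sizes, and give every box the least coordinates consistent with the chosen separations. A chain of separated boxes grows by at most $2n\mu<\Lambda$, and all nominal lengths are multiples of $\Lambda$. So the nominal boxes fit into the container. By volume, they form a tiling $\mathcal T'$.

Take a generic axis-parallel line in $\mathcal T'$. The boxes on it overlap in the other two coordinates, so their chosen separations are along the line. They occur in the same order in the given packing. Comparing their total lengths from both walls shows that every face in the packing is within $2n\mu=\Lambda/5$ of its position in $\mathcal T'$. Thus $\mathcal T'$ is obtained by rounding, and by continuity a slide does not change it.

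Call the packing \textit{upright} if $\mathcal T'$ has every box of $\mathcal A$ in its original place. By Lemma~\ref{lem:rigid}, every packing is a reflection of an upright one. Every packing reachable from $\mathcal P_0$ is upright.

In an upright packing, consider the unmirrored copy. Give each X or Y variable the displacement of its pillar along $x$ or $y$, respectively. Consecutive boxes of a link still overlap in the other two coordinates, so they are separated along the link. Adding their lengths gives $u\le v+c$.

For a bound, take a generic line along the link through its spacer in $\mathcal T'$. The boxes on it between the spacer and the nearby wall have nominal lengths that add up to the margin. By uniqueness in base $N$, they are outer and have their nominal lengths. So the spacer cannot cross the boundary of the core, and the bound holds.

The two pillars of a gate overlap in $z$. They are therefore separated in $x$ or in $y$, which says that $u\le\bar u$ or $u'\le\bar u'$. We have obtained a solution. Following links back to an upper bound also shows that, along each of the axes $x$ and $y$, the faces of the active boxes of this copy have displacement at most $C$.

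\textit{Step 5: stability gives a jammed solution.} Suppose that no box of an upright packing can move in the negative $x$ or $y$ direction. Let $B$ be a box of the unmirrored copy that is active with respect to $x$. There is a chain of boxes from the left wall to $B$, each touching the next in a piece of positive area. The nominal lengths of the boxes before $B$ add up to the nominal position of its left face. So the displacement of this face is their total shortening. If one of them were slack, this would be at least $2\mu-C>C$, which is impossible.

Hence the chain consists of outer and active boxes. By uniqueness in base $N$, their original slabs partition the slabs before $B$. If the left face of $B$ is nominally on the boundary of the core, all these boxes are outer, and its displacement is $0$. Otherwise the slab just before $B$ belongs to an active box. That box is in its original place in $\mathcal T'$, so it is the predecessor of $B$ in the chain. It touches $B$ nominally, so the two form one of the pairs listed in Step 1.

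Apply this to the pillar of an X variable $u$. If its predecessor is a bar, apply it again along that link. The link is then tight and blocks $u$. Otherwise its predecessor is the other pillar of a gate. Then $u=\bar u$, and $u'>\bar u'$ because the contact has positive area. So the gate blocks $u$. The same holds for Y variables, and the solution is jammed. This proves (b).

Finally, take an arbitrary stable packing. Find by rounding a reflection that makes it upright. In the reflected packing no box can move in one of the two $x$ directions, and no box can move in one of the two $y$ directions. One of the four copies measures displacement in exactly these directions. Steps 4 and 5 apply to that copy by symmetry, and give a jammed solution. This proves (a). $\square$
\end{myprf}

\begin{mythem}\label{thm:plane}
Any feasible packing of $n$ rectangles, even with real sizes, can be made stable by at most $n(n+1)$ leftward and downward slides. They can be found with $O(n^3)$ additions, subtractions and comparisons.
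\end{mythem}
\begin{myprf}
By Lemma~\ref{lem:quad}, we can number the rectangles so that, in the given packing, the quadrant of rectangle $k$ meets none of $k+1,\dots,n$. For $k=1,\dots,n$, slide rectangle $k$ alternately left and down, as far as possible, until it cannot move.

It stays in the closure of its original quadrant, so later rectangles never obstruct it. Each leftward slide ends at the wall or at the right side of an earlier rectangle, so there are at most $k$ of them. The same holds for downward slides. Its final supports are walls and earlier rectangles, which never move again. The total is at most $\sum_k2k=n(n+1)$ slides. Each slide takes $O(n)$ operations, and each use of Lemma~\ref{lem:quad} takes $O(n^2)$. $\square$
\end{myprf}

\begin{mythem}[Bottom-Left Stabilization Theorem]\label{thm:pls}
BLS is solvable in polynomial time for $d=2$, and is PLS-complete for every fixed $d\ge3$. This holds whether or not right-angle rotations are allowed.
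\end{mythem}
\begin{myprf}
The planar case is Theorem~\ref{thm:plane}. For membership in PLS, search over feasible integer packings. The cost is the sum of all coordinates, and a step moves one box by one unit in a negative direction. In an integer packing, a box that can move at all in some direction can move by one unit. So every local optimum is stable.

For hardness with $d=3$, apply Lemmas~\ref{lem:prog}, \ref{lem:sys}, \ref{lem:stair} and \ref{lem:real} to a local search instance. Any stable packing yields a jammed solution of the program, and its word is a fixed point of $S$. Rotations are impossible in this instance.

For each further dimension, give the container and all boxes a common new side, longer than all previous sides of the container. No box can move along this side or be rotated. $\square$
\end{myprf}

\begin{mythem}\label{thm:slides}
Fix $d\ge3$, and let sizes be integers written in binary.
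\begin{enumerate}[(a)]
\item Given a feasible packing, it is PSPACE-hard to compute a stable packing that is reachable from it by slides.
\item There is $\varepsilon>0$ such that, for infinitely many $n$, some feasible packing of $n$ boxes, described by $n^{O(1)}$ bits, cannot be made stable with fewer than $2^{n^\varepsilon}$ slides.
\end{enumerate}
\end{mythem}
\begin{myprf}
Use the packing constructed in Theorem~\ref{thm:pls}. A stable packing is reachable from it by unit steps. By Lemmas~\ref{lem:real}(b) and~\ref{lem:prog}, every slide preserves $\last(s)$ and changes the time by at most $1$. So every reachable stable packing has the word $\last(s_0)$, and reaching it takes at least $V(\last(s_0))$ slides.

For (a), let a word consist of a configuration of a polynomial-space machine and a sufficiently long step counter. Let $V$ read the counter. Let $S$ perform one step and increase the counter, unless the machine has halted or the counter is full. Then $\last(s_0)$ contains the answer of the machine.

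For (b), let $S$ be the identity and let $V$ be the constant $2^m-1$. At least $2^m-1$ slides are needed. The number $n$ of boxes is at least $m$, and both $n$ and the length of the description are polynomial in $m$. $\square$
\end{myprf}

\section{Open problems}
We have shown that a feasible packing of rectangles can be stabilized efficiently, while the same task for boxes is as hard as any polynomial local search problem. Our boxes have extreme aspect ratios, and they fill the container almost completely. This suggests two questions. Does the problem remain PLS-complete for cubes? Does it become solvable in polynomial time if every side of the container may be enlarged by a fixed factor $1+\delta$, for arbitrarily small $\delta>0$?

\end{document}
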